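# Reliability–Target Translation in Conformal Robustness: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision based on a forecast can be protected by fixing a reliability level or by fixing an acceptable cost target. Zhao, Jiang, and Qi (2026) prove that, under convexity and duality conditions, a negative subgradient of the minimum fragility translates a target into a matching uncertainty radius. We give a shorter proof of their theorem. The robust and the satisficing problems arise from the two partial minimizations of one function of the decision and the target, and each inclusion between their solution sets then follows from one inequality. The proof uses no convexity lemma, no subdifferential calculus, and no auxiliary optimization problem. It applies to arbitrary decision sets, including discrete ones. We also show that the dual-attainment hypothesis always holds, describe the robust solution set exactly, and give a short proof of the accompanying marginal-cost theorem.

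## 1. Introduction

Managers who act on forecasts state their need for protection in different ways. Some name a reliability level and want the lowest worst-case cost over a region of that coverage. Others name a cost target and want any excess over it to grow as slowly as possible with the forecast error. Zhao et al. (2026) measure forecast error by a conformal score and call the resulting models Conformal Robust Optimization (ConfRO) and Conformal Robust Satisficing (ConfRS).

Their main result, the Reliability–Target Translation theorem (their Theorem 2), links the two models. If $\beta<0$ is a subgradient of the minimum fragility at a target, then every satisficing optimum at that target is a robust optimum at radius $-1/\beta$. Under further uniqueness and attainment conditions, the two solution sets are equal.

The original proof transfers solutions through an auxiliary program in three variables. It shows that the minimum fragility is convex, applies a subdifferential sum rule, and calls on a separate proposition for the reverse inclusion. *How much of this does the translation require?*

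It requires only an exchange of two infima. Let $\rho(x,\tau)$ be the fragility of decision $x$ at target $\tau$, and fix a radius $\theta$. Arrange the numbers

$$\Phi(x,\tau)=\tau+\theta\rho(x,\tau)$$

in a table with a row for each decision and a column for each target. ConfRS seeks the smallest entry in a given column. Under the assumed duality, ConfRO seeks the row with the smallest infimum. The subgradient condition says that the given column has the smallest infimum of all columns. A smallest entry of that column is therefore a smallest entry of the table, and its row is optimal.

This paper makes three contributions.

1. *A short proof of the translation theorem.* We prove all three parts directly from the definitions (Theorem 1). The proof invokes no lemma and assumes no convexity.

2. *An exact description of the robust solutions.* The attainment hypothesis is redundant (Proposition 1). The robust solution set is the union of the satisficing solution sets over all matched targets (Corollary 1).

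3. *A short proof of the marginal-cost theorem.* One monotone limit gives both one-sided derivatives of the robust value (Theorem 2).

Section 2 discusses earlier work, and Section 3 defines the models. Section 4 states the results, Section 5 gives two examples, and Section 6 concludes. Appendix A contains the proofs, and Appendix B compares them with the original ones.

## 2. Related Literature

Robust optimization minimizes the worst-case cost over a given set (Ben-Tal et al. 2009), while satisficing models start from a target (Brown and Sim 2009, Long et al. 2023). For Wasserstein ambiguity and convex objectives, Wang et al. (2025) show that the two approaches generate the same family of solutions. Their proof also passes through a program in the decision, the fragility, and the target, and it treats the two directions separately.

Zhao et al. (2026) is the closest work. The models below are theirs, as are Theorems 1 and 2 in the convex case. Kurtz and van Parys (2026, Theorem 1) prove a related existence statement: for compact convex–concave problems, some satisficing optimum is a robust optimum at some radius. Ma et al. (2026) obtain an equivalence for a screening problem.

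Our tools are classical. Minimizing in either order is a textbook principle (Rockafellar and Wets 1998, Chapter 1). That a multiplier certifies optimality without convexity goes back at least to Everett (1963), and the same fact underlies weighted-sum methods in multiobjective optimization (Geoffrion 1968). Aravkin et al. (2013) exchange an objective and a constraint without convexity. The derivative formula in Theorem 2 is an instance of the theorem of Danskin (1967), which we prove here by a standard penalty argument.

Our contribution is to apply the exchange of infima to the function $\Phi$, which makes the remaining steps of the original proof unnecessary. None of the results cited in this section is used in our proofs.

## 3. Problem Setup and the Two Robustness Models

Fix a context and its forecast $\hat d$. Let $\mathcal X$ be a nonempty set of decisions, and let $\mathfrak D$ be a set of parameter values containing $\hat d$. The cost is a function $a:\mathcal X\times\mathfrak D\to\mathbb R\cup\{+\infty\}$. The score deviation from the forecast is a function $\mathfrak s:\mathfrak D\to[0,\infty)$ with $\mathfrak s(\hat d)=0$. Neither set needs a linear or topological structure. Throughout, $\inf\varnothing=+\infty$.

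### 3.1. Reliability-Based View: ConfRO

For a radius $\theta>0$, let $\mathfrak D(\theta)=\{d\in\mathfrak D:\mathfrak s(d)\le\theta\}$. Problem ConfRO$(\theta)$ is

$$V(\theta)=\inf_{x\in\mathcal X}W_\theta(x),\qquad W_\theta(x)=\sup_{d\in\mathfrak D(\theta)}a(x,d).$$

We write $X_{\rm RO}(\theta)$ for its set of optimal decisions.

Let $F$ be the cumulative distribution function of the score $S$ of a random test observation. The *coverage level* of a fixed radius is the probability that the test parameter lies in the region of that radius around its forecast. Conversely, a reliability level $\alpha\in(0,1)$ is assigned the radius $F^{-1}(\alpha)=\inf\{t:F(t)\ge\alpha\}$.

### 3.2. Target-Oriented View: ConfRS

For a target $\tau\in\mathbb R$, problem ConfRS$(\tau)$ minimizes $k$ over $x\in\mathcal X$ and $k\in\mathbb R$ subject to

$$k\ge0,\qquad a(x,d)\le\tau+k\,\mathfrak s(d)\quad\text{for all }d\in\mathfrak D. \tag{1}$$

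For fixed $x$ and $\tau$, the feasible values of $k$ form a closed subset of $[0,\infty)$. The *fragility* $\rho(x,\tau)$ is its least element, or $+\infty$ if the set is empty. The optimal value and the optimal decisions of ConfRS$(\tau)$ are thus

$$\kappa^*(\tau)=\inf_{x\in\mathcal X}\rho(x,\tau),\qquad X_{\rm RS}(\tau)=\{x\in\mathcal X:\rho(x,\tau)=\kappa^*(\tau)<\infty\}.$$

As usual, $\beta\in\partial\kappa^*(\tau_{\rm rs})$ means that $\kappa^*(\tau_{\rm rs})$ is finite and

$$\kappa^*(\tau)\ge\kappa^*(\tau_{\rm rs})+\beta(\tau-\tau_{\rm rs})\quad\text{for all }\tau\in\mathbb R. \tag{2}$$

Finally, define

$$g(\tau,\theta)=\tau+\theta\kappa^*(\tau),\qquad T(\theta)=\operatorname*{arg\,min}_{\tau\in\mathbb R}g(\tau,\theta),$$

and the boundary targets $\underline\tau=\inf_x a(x,\hat d)$ and $\bar\tau=\inf_x\sup_{d\in\mathfrak D}a(x,d)$. Taking $d=\hat d$ in (1) shows that $\kappa^*(\tau)=+\infty$ for $\tau<\underline\tau$. Hence minimizing $g$ over $\mathbb R$ is the same as minimizing it over $\tau\ge\underline\tau$, as Zhao et al. do.

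## 4. The Robustness Frontier: Translation and Sensitivity

### 4.1. From Targets to Reliability Levels

We retain the duality condition of Zhao et al. (2026, Assumption 3(ii)), and we need it at only one radius. Their requirement of a single uncertain objective is built into Section 3. Their convexity condition is dropped.

**Assumption 1 (Score Duality at Radius $\theta$).** Each $x\in\mathcal X$ satisfies

$$W_\theta(x)=\inf_{k\ge0}\Big\{k\theta+\sup_{d\in\mathfrak D}\big(a(x,d)-k\,\mathfrak s(d)\big)\Big\}. \tag{3}$$

**Theorem 1 (Reliability–Target Translation).** *Let $\tau_{\rm rs}\in\mathbb R$, let $\beta\in\partial\kappa^*(\tau_{\rm rs})$ be negative, and let Assumption 1 hold at $\theta^*=-1/\beta$.*

*(i) $X_{\rm RS}(\tau_{\rm rs})\subseteq X_{\rm RO}(\theta^*)$.*

*(ii) The two sets are equal if $T(\theta^*)=\{\tau_{\rm rs}\}$ and the infimum in (3) is attained for each $x\in X_{\rm RO}(\theta^*)$.*

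*(iii) The radius $\theta^*$ has coverage level $\alpha^*=F(\theta^*)$. A level $\alpha\in(0,1)$ satisfies $F^{-1}(\alpha)=\theta^*$ exactly when $F(t)<\alpha\le F(\theta^*)$ for all $t<\theta^*$. If $F$ is continuous, only $\alpha^*$ can qualify. If $\theta^*$ is an atom, every level in $(F(\theta^*-),F(\theta^*)]$ qualifies.*

Theorem 1 contains Theorem 2 of Zhao et al. (2026), which additionally assumes convexity and an interior target. Like that theorem, it does not assume that either problem has an optimal decision. The proof is in Appendix A.1.

**Remark 1.** In part (iii), $\theta^*$ is a fixed number and the coverage is marginal. If $F$ is constant on some interval $[\theta^*-\varepsilon,\theta^*]$, then $\theta^*$ is not a value of $F^{-1}$, although its coverage level is still $\alpha^*$. Exchangeability, which Zhao et al. assume for this part, ties $F$ to the calibration scores and is not otherwise needed.

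**Remark 2.** The set $\mathfrak D$ may consist of probability distributions, with $a$ an expected cost and $\mathfrak s$ the distance from a reference distribution. Theorem 1 therefore also applies to distributional models, such as those of Wang et al. (2025), whenever (3) holds.

### 4.2. Dual Attainment and the Robust Solution Set

We kept the attainment hypothesis in Theorem 1(ii) to match the original statement. It can be deleted.

**Proposition 1 (Automatic Attainment).** *Let Assumption 1 hold at $\theta>0$, and let $W_\theta(x)<\infty$. Then some pair $(\tau,k)$ satisfies (1) and $\tau+\theta k=W_\theta(x)$. This $k$ attains the infimum in (3).*

In the setting of Theorem 1, the value $V(\theta^*)$ is finite by (A.2) below, so Proposition 1 applies to every robust optimum. The proposition also settles the case in which several targets match the same radius.

**Corollary 1.** *Let Assumption 1 hold at $\theta>0$, and let $V(\theta)$ be finite. Every $x$ with $W_\theta(x)<\infty$ satisfies*

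$$W_\theta(x)-V(\theta)=\min_{\tau:\,\kappa^*(\tau)<\infty}\Big\{\big[g(\tau,\theta)-V(\theta)\big]+\theta\big[\rho(x,\tau)-\kappa^*(\tau)\big]\Big\}, \tag{4}$$

*and both brackets are nonnegative. Consequently,*

$$X_{\rm RO}(\theta)=\bigcup_{\tau\in T(\theta)}X_{\rm RS}(\tau). \tag{5}$$

Identity (4) splits the robust optimality gap into the cost of a mismatched target and the cost of excess fragility. For example, a decision whose fragility is within $\varepsilon$ of the minimum at a target in $T(\theta)$ has worst-case cost within $\theta\varepsilon$ of $V(\theta)$.

### 4.3. Sensitivity of the Robust Value

The next result is Theorem 3 of Zhao et al. (2026), with their regularity conditions but without convexity.

**Theorem 2 (Marginal Costs).** *In the setting of Theorem 1, suppose that $J=[\underline\tau,\bar\tau]$ is a compact interval on which $\kappa^*$ is finite and continuous. Suppose also that $V(\theta)=\min_{\tau\in J}g(\tau,\theta)$ for all $\theta$ near $\theta^*$.*

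*(i) The right and left derivatives of $V$ at $\theta^*$ exist, and*

$$V'_+(\theta^*)=\min_{\tau\in T(\theta^*)}\kappa^*(\tau),\qquad V'_-(\theta^*)=\max_{\tau\in T(\theta^*)}\kappa^*(\tau).$$

*(ii) Let $V$ be differentiable at $\theta^*$. Let $F$ be differentiable and strictly increasing near $\theta^*$, with $F'(\theta^*)>0$. Then*

$$(V\circ F^{-1})'(\alpha^*)=\frac{\kappa^*(\tau_{\rm rs})}{F'(\theta^*)}.$$

## 5. Applications

The two examples below show what each hypothesis does. Both use $\hat d=0$ and $\mathfrak s(d)=d$.

### 5.1. A Discrete Choice of Plans

Let $\mathfrak D=[0,\infty)$, and let plans $1,2,3,4$ have costs

$$4d,\qquad 1+d,\qquad 2+\tfrac34d,\qquad 3.$$

For a cost $b+md$ with $m\ge0$, both sides of (3) equal $b+m\theta$, so Assumption 1 holds at every radius. The function $\kappa^*$ equals $4$, $1$, $\tfrac34$, and $0$ on $[0,1)$, $[1,2)$, $[2,3)$, and $[3,\infty)$, respectively. It is not convex, and the original theorem does not apply.

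Plan 2 is the unique solution of ConfRS$(1)$, and (2) gives $\partial\kappa^*(1)=[-3,-\tfrac12]$. By Theorem 1, this plan solves ConfRO$(\theta)$ for all $\theta\in[\tfrac13,2]$. At $\theta=2$, we have $T(2)=\{1,3\}$ and $X_{\rm RO}(2)=\{2,4\}$, in agreement with (5). The uniqueness condition in Theorem 1(ii) therefore cannot simply be omitted.

Plan 3 solves ConfRS$(2)$, but $\partial\kappa^*(2)$ is empty. This plan is never a robust optimum: it is as good as plan 2 only if $\theta\ge4$, and as good as plan 4 only if $\theta\le\tfrac43$. Convexity is thus useful for producing a subgradient. Once a subgradient is given, convexity has no further role.

### 5.2. A Convex Problem with a Duality Gap

Let $\mathcal X=[0,1]$, $\mathfrak D=[0,2]$, and $a(x,d)=(x-d)^2$. Because $a$ is convex in $d$, it suffices to check (1) at $d=0$ and $d=2$. This gives $x^2\le\tau$ and $(2-x)^2\le\tau+2k$. For $\tau\in[0,1]$, the satisficing optimum is therefore $x=\sqrt\tau$, and $\kappa^*(\tau)=2-2\sqrt\tau$. For $\tau\ge1$, we have $\kappa^*(\tau)=0$.

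At $\tau_{\rm rs}=\tfrac14$, the subgradient is $\beta=-2$, the radius is $\theta^*=\tfrac12$, and the satisficing optimum is $x=\tfrac12$. However, the unique solution of ConfRO$(\tfrac12)$ is $x=\tfrac14$. Hence Assumption 1 cannot be dropped, even for convex problems.

## 6. Concluding Remarks

Under score duality, ConfRO and ConfRS correspond to the two orders of minimizing $\tau+\theta\rho(x,\tau)$. This gives the translation theorem for arbitrary decision sets and, with a compactness argument in the plane, an exact description of the robust solutions. Our analysis concerns a single uncertain objective. Several uncertain constraints would require a rule for combining their fragilities, and we do not treat that case.

## Appendix A. Proofs

### A.1. Proof for Section 4.1

**Proof of Theorem 1.** Write $\theta=\theta^*>0$ and $\Phi(x,\tau)=\tau+\theta\rho(x,\tau)$. Then

$$\inf_{\tau\in\mathbb R}\Phi(x,\tau)=W_\theta(x),\qquad \inf_{x\in\mathcal X}\Phi(x,\tau)=g(\tau,\theta). \tag{A.1}$$

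The second identity is the definition of $\kappa^*$. The first restates (3): minimizing $\tau+\theta k$ subject to (1) gives $\inf_\tau\Phi(x,\tau)$ if $k$ is eliminated first, and the right side of (3) if $\tau$ is eliminated first.

By (A.1), the functions $W_\theta$, $\Phi$, and $g(\cdot,\theta)$ have the same infimum $V(\theta)$. Multiplying (2) by $\theta=-1/\beta$ gives $g(\tau,\theta)\ge g(\tau_{\rm rs},\theta)$ for all $\tau$. Hence

$$V(\theta)=\tau_{\rm rs}+\theta\kappa^*(\tau_{\rm rs})\in\mathbb R,\quad\text{and so}\quad X_{\rm RS}(\tau_{\rm rs})=\{x:\Phi(x,\tau_{\rm rs})=V(\theta)\}. \tag{A.2}$$

(i) If $x\in X_{\rm RS}(\tau_{\rm rs})$, then $W_\theta(x)\le\Phi(x,\tau_{\rm rs})=V(\theta)$, so $x\in X_{\rm RO}(\theta)$.

(ii) Let $x\in X_{\rm RO}(\theta)$, and let $k$ attain (3). Then (1) holds with $\tau=V(\theta)-\theta k$, so $V(\theta)\le g(\tau,\theta)\le\Phi(x,\tau)\le V(\theta)$. Uniqueness forces $\tau=\tau_{\rm rs}$, and (A.2) gives $x\in X_{\rm RS}(\tau_{\rm rs})$.

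(iii) The coverage event is $\{S\le\theta\}$, which has probability $F(\theta)$. Since $F$ is nondecreasing and right-continuous, $F^{-1}(\alpha)\le t$ if and only if $\alpha\le F(t)$. Applying this at $t=\theta$ and at every $t<\theta$ gives the remaining claims. ∎

### A.2. Proofs for Section 4.2

**Proof of Proposition 1.** Let $C$ be the set of pairs $(\tau,k)$ satisfying (1). By (3), the infimum of $\tau+\theta k$ over $C$ is $W_\theta(x)<\infty$, so $C$ is nonempty. It is an intersection of closed half-planes. Taking $d=\hat d$ shows that it lies in the quadrant $\tau\ge a(x,\hat d)$, $k\ge0$.

Because $\theta>0$, the function $\tau+\theta k$ has compact sublevel sets on this quadrant, so it attains its minimum on $C$. A minimizing pair satisfies $\sup_d(a(x,d)-k\,\mathfrak s(d))\le\tau$, so its $k$ attains (3). ∎

**Proof of Corollary 1.** The identities (A.1) use only Assumption 1 and $\theta>0$, so they hold here. They give $\inf_\tau g(\tau,\theta)=V(\theta)$, so the first bracket in (4) is nonnegative. The second is nonnegative by the definition of $\kappa^*$.

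The expression in braces equals $\Phi(x,\tau)-V(\theta)$, and the excluded targets have $\Phi(x,\tau)=+\infty$. Thus (A.1) gives (4), and Proposition 1 shows that the minimum is attained. This minimum is zero exactly when both brackets vanish at some $\tau$. A decision with $W_\theta(x)=+\infty$ has $\rho(x,\cdot)\equiv+\infty$ by (A.1), so it lies in neither side of (5). This proves (5). ∎

### A.3. Proof for Section 4.3

**Proof of Theorem 2.** Write $T=T(\theta^*)$ and $e(\tau)=g(\tau,\theta^*)-V(\theta^*)$. By the proof of Theorem 1, $e\ge0$, the zero set of $e$ is $T$, and $\tau_{\rm rs}\in T$. Each $\tau\in T$ satisfies $\underline\tau\le\tau\le V(\theta^*)\le\bar\tau$. Hence $T$ is a compact subset of $J$.

(i) For $\sigma\in\{1,-1\}$ and small $h>0$,

$$\frac{V(\theta^*+\sigma h)-V(\theta^*)}{h}=\min_{\tau\in J}\psi_h(\tau),\qquad \psi_h=\sigma\kappa^*+\frac{e}{h}.$$

As $h\downarrow0$, the continuous functions $\psi_h$ are pointwise nondecreasing, and they all equal $\sigma\kappa^*$ on $T$. Their minima therefore rise to a limit $L\le\min_T\sigma\kappa^*$.

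The sets $\{\tau\in J:\psi_h(\tau)\le L\}$ are nonempty, compact, and nested, so they have a common point $\tau$. This point must satisfy $e(\tau)=0$ and $\sigma\kappa^*(\tau)\le L$. Thus $L=\min_T\sigma\kappa^*$. The two choices of $\sigma$ give the two formulas.

(ii) If $V$ is differentiable at $\theta^*$, part (i) shows that $\kappa^*$ is constant on $T$, so $V'(\theta^*)=\kappa^*(\tau_{\rm rs})$. Near $\alpha^*$, the function $F^{-1}$ is the ordinary local inverse of $F$, and its derivative at $\alpha^*$ is $1/F'(\theta^*)$. The chain rule gives the result. ∎

## Appendix B. Supplementary Discussion: Comparison with the Original Proofs

The original argument is elementary, and ours has the same underlying geometry: a line supporting the graph of $\kappa^*$. Two of our calculations also appear in Zhao et al. (2026). They rewrite (3) in epigraph form to compute optimal values, and they multiply out (2) in the proof of their Theorem 3.

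The difference is that (A.1) keeps both the decision and the target as arguments of one function. It therefore identifies optimal decisions as well as optimal values, and no separate transfer of solutions is needed. Table B.1 lists the steps that are removed.

**Table B.1.** Steps in the original proofs and their replacements.

| Step in Zhao et al. (2026) | In this paper |
|---|---|
| Auxiliary program ConfRO-D, with solutions transferred to and from it | The two identities (A.1) |
| Convexity of $\kappa^*$, proved with $\varepsilon$-optimal pairs | Not used |
| Subdifferential sum rule and first-order condition | Inequality (2) multiplied by $\theta^*$ |
| Separate proposition mapping ConfRO-D solutions to ConfRS solutions | The inequality $g\le\Phi$ |
| Check that the recovered target lies in $[\underline\tau,\bar\tau]$ | Not needed for Theorem 1 |
| Separate subsequence arguments for the two one-sided derivatives | One monotone limit |
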